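\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsfonts,amsthm,amsmath,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\hat{\mathbf{1}}_{n}}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A Darmois--Skitovich theorem for the Lancaster interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A distribution with zero probability interaction need not factorize. We study when it does for $n$ linear forms in finitely many independent real random variables, without moment assumptions. For three forms, we prove that the Lancaster interaction vanishes if and only if one form is independent of the others, or the forms are distributed as multiples of one fair sign plus independent noises. The same classification holds for every $n$, the second case occurring only for odd $n$, provided that no variable entering at least two but not all of the forms has an entire characteristic function with a complex zero. This proviso cannot be omitted when $n=5$. Under it, zero interaction of an even number of forms forces every variable entering all of them to be Gaussian; for two forms this is the Darmois--Skitovich theorem. We also determine all spherically symmetric distributions with zero Lancaster or Streitberg interaction. Finally, for additive noise models with analytic mechanisms and regular noise densities, we determine when the interaction of an arbitrary lower set of partitions vanishes.
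\end{abstract}

\keywords{Probability interactions; Darmois--Skitovich theorem; Linear forms; Entire characteristic functions; Spherical symmetry}
\subjclass[2020]{62E10; 62H20; 60E10; 39B32}

\maketitle
\tableofcontents

\section{Introduction}

The interactions of Lancaster \cite{Lancaster1969} and Streitberg \cite{Streitberg1990} are signed measures $\Lambda[P]$ and $\Sigma[P]$ that describe the dependence of order $n$ in the distribution $P$ of a vector $(Y_{1},\ldots,Y_{n})$. They coincide for $n\leq3$, and for $n=2$ they equal $P-P_{1}\times P_{2}$. The kernel tests of \cite{Sejdinovic2013,Liu2023} estimate their norms, and distance multivariance \cite{Boettcher2019} is zero exactly when $\Lambda[P]$ is. Guella \cite{Guella2026} treats both as instances of an interaction $T[P]$ attached to a lower set $T$ of partitions.

A nonzero interaction rules out certain factorizations of $P$. The meaning of a zero interaction is less clear, since it also occurs for indecomposable distributions \cite{Sejdinovic2013,Guella2026}. It is known to force a factorization when any $n-1$ of the variables are independent \cite{Boettcher2019}, and for Gaussian distributions and some radial distributions generated by Bernstein functions \cite[Section 7]{Guella2026}. We take up the question for linear forms in independent random variables, called sources. This is the model behind factor analysis, independent component analysis and linear causal models with hidden variables.

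For two forms, the theorem of Darmois \cite{Darmois1953} and Skitovich \cite{Skitovich1954} says that zero interaction forces every source entering both forms to be Gaussian. The closest result that we know for several forms is due to Kagan \cite{Kagan1988}, see also \cite{Feldman2019}: a source entering all the forms is Gaussian if their joint characteristic function is a \emph{product} of functions that each omit one variable. Both hypotheses become linear after taking logarithms. The equation $\Lambda[P]=0$ involves a \emph{sum} of such functions when $n\geq3$, and it has solutions of another kind. If $n$ is odd, $\varepsilon$ is uniform on $\{-1,1\}$ and $\varepsilon,N_{1},\ldots,N_{n}$ are independent, then
\begin{equation}\label{coin}
Y_{i}=b_{i}\varepsilon+N_{i},\qquad b_{i}\neq0,\quad 1\leq i\leq n,
\end{equation}
has zero Lancaster interaction.

Our main result, Theorem \ref{main}, shows that for three arbitrary linear forms in arbitrary sources there is no other exception: $\Lambda[P]=0$ if and only if one form is independent of the others or $P$ is given by Equation \ref{coin}. For $n\geq4$ we obtain the same classification under one condition, called (Z): no source entering between $2$ and $n-1$ of the forms has an entire characteristic function with a zero. Infinitely divisible sources satisfy it, as do sources lacking some exponential moment. Nothing is required of the sources that enter all the forms or only one. In particular, when $n$ is even and (Z) holds, the Darmois--Skitovich conclusion follows from $\Lambda[P]=0$ alone. The classification is false without (Z) for $n=5$, and we do not know whether (Z) is needed for $n=4$.

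The proof has two parts. We first show, for every linear model, that the sources relevant to the equation $\Lambda[P]=0$ have entire characteristic functions. We then show, for $n=3$ or under (Z), that if no form is independent of the others, the complex zeros of these functions make up a coset of a discrete group. A parity argument and Liouville's theorems on elliptic functions leave only the zeros of a cosine, which produce the sign $\varepsilon$.

Two further results concern other interactions. For spherically symmetric distributions we prove an analogue of Maxwell's characterization of the Gaussian: $\Sigma[P]=0$ exactly when $P$ is a mixture of two centered isotropic Gaussians whose weight is a root of the $n$th Bernoulli cumulant. The argument also removes the growth hypothesis from \cite[Theorem 7.3]{Guella2026}. For additive noise models with analytic mechanisms, whose noises have densities and characteristic functions that are nonzero on a dense set, we prove that $T[P]=0$ forces a factorization in $T$, for every lower set $T$.

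Section \ref{prelim} fixes the notation and recalls the classical tools. Sections \ref{moments} and \ref{zeros} contain the two parts of the proof of the main theorem. Spherical distributions are studied in Section \ref{radial} and additive noise models in Section \ref{additive}.

\section{Interactions and linear forms}\label{prelim}

Let $n\geq2$ and $[n]:=\{1,\ldots,n\}$. We denote by $\Pi_{n}$ the set of partitions of $[n]$ ordered by refinement and by $\one$ its largest element; the other partitions are called proper. For a probability measure $P$ on $\R^{n}$, $P_{B}$ is the marginal on the coordinates in $B$ and $P_{\pi}$ is the product of the marginals on the blocks of $\pi$. The vector $t_{B}$ equals $t$ on $B$ and zero elsewhere, $e_{1},\ldots,e_{n}$ is the canonical basis, and $\langle a,t\rangle:=\sum_{i}a_{i}t_{i}$, also for complex $t$. Constants are regarded as Gaussian.

As in \cite{Guella2026}, a lower set is a set $T\subseteq\Pi_{n}$ consisting of $\one$ and a nonempty family of proper partitions that is closed under refinement. With $\mu$ the M\"obius function of $T$, its interaction is
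\[
T[P]:=\sum_{\pi\in T}\mu(\pi,\one)P_{\pi},\qquad \mu(\one,\one)=1.
\]
It vanishes whenever $P=P_{\pi}$ for a proper $\pi\in T$, see \cite[Lemma 3.4]{Guella2026}. The Streitberg interaction $\Sigma[P]$ is the case $T=\Pi_{n}$, where $\mu(\pi,\one)=(-1)^{|\pi|-1}(|\pi|-1)!$. The Lancaster interaction $\Lambda[P]$ comes from the partitions having a singleton block. If $Y$ has distribution $P$, then
\begin{equation}\label{fourier}
\int e^{\ii\langle t,y\rangle}\,d\Lambda[P](y)=\E\prod_{i=1}^{n}\left(e^{\ii t_{i}Y_{i}}-\E e^{\ii t_{i}Y_{i}}\right).
\end{equation}
Adding independent noises $N_{i}$ to the coordinates multiplies this function by $\prod_{i}\E e^{\ii t_{i}N_{i}}$.

\begin{definition}
A linear model is a random vector
\[
Y=W+N,\qquad W=\sum_{j=1}^{m}a_{j}X_{j},
\]
where $X_{1},\ldots,X_{m},N_{1},\ldots,N_{n}$ are independent real random variables, the vectors $a_{j}=(a_{1j},\ldots,a_{nj})\in\R^{n}$ are pairwise nonproportional, and each set $S_{j}:=\{i: a_{ij}\neq0\}$ has at least two elements. We say that the source $X_{j}$ enters the coordinates in $S_{j}$. It is common if $S_{j}=[n]$ and partial otherwise.
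\end{definition}

Any $n$ linear forms in finitely many independent variables can be written in this way, by merging the variables whose coefficient vectors are proportional. Wherever the expectations exist, we write
\[
\phi_{j}(z):=\E e^{zX_{j}},\qquad M(t):=\prod_{j=1}^{m}\phi_{j}(\langle a_{j},t\rangle),\qquad M_{i}(z):=\prod_{j=1}^{m}\phi_{j}(a_{ij}z).
\]
We say that $X_{j}$ \emph{has zeros} if $\phi_{j}$ is finite on all of $\CC$, hence entire, and vanishes somewhere. The condition mentioned in the introduction is
\begin{enumerate}
\item[(Z)] No partial source has zeros.
\end{enumerate}
An infinitely divisible source does not have zeros, because an entire $\phi_{j}$ is then the $k$th power of an entire function for every $k$. If a sum of independent variables has zeros, then so does one of the summands, so merging variables preserves (Z).

We use two classical theorems. \emph{Landau's theorem} states that if $\phi_{j}$ is finite near $0$, and $I_{j}$ is the largest open real interval where it is finite, then $\phi_{j}$ is holomorphic for $\re z\in I_{j}$ and has no holomorphic extension to a neighborhood of a finite endpoint of $I_{j}$, see \cite[Chapter 7]{Lukacs1970}. \emph{Borel's theorem} states that if $\psi_{1},\ldots,\psi_{p}$ are distinct entire functions vanishing at the origin, then $e^{\psi_{1}},\ldots,e^{\psi_{p}}$ are linearly independent, see \cite{Borel1897} and \cite[Chapter VII]{Lang1987}. It passes from $\CC$ to $\CC^{n}$ by restriction to a generic line through the origin.

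\section{Exponential moments of the sources}\label{moments}

In this section $Y$ is any linear model whose distribution satisfies $\Lambda[P]=0$. Condition (Z) is not assumed. For real $t$ near the origin, consider the continuous function
\[
R(t):=\frac{M(\ii t)}{\prod_{i=1}^{n}M_{i}(\ii t_{i})}.
\]
Let $\Delta_{i}u:=u-u|_{t_{i}=0}$, and for $B\subseteq[n]$ let $\Delta_{B}:=\prod_{i\in B}\Delta_{i}$ and $\partial_{B}:=\prod_{i\in B}\partial/\partial t_{i}$. Characteristic functions do not vanish near the origin, so Equation \ref{fourier} gives $\Delta_{[n]}R=0$ there.

We fix a set $J\subseteq[n]$ that is minimal with the property that $\Delta_{J}R=0$ on some cube $(-\delta,\delta)^{n}$. It is nonempty because $R(0)=1$. A source is called \emph{active} if $S_{j}\cap J\neq\emptyset$. Our goal is to prove that $\phi_{j}$ is entire for every active source.

It suffices to treat one element of $J$ at a time. Thus, in this section we suppose that $1\in J$ and that the sources entering the first coordinate are $X_{1},\ldots,X_{r}$, with $r\geq1$. After rescaling them, $a_{j}=(1,b_{j})$ for $j\leq r$, where the vectors $b_{j}\in\R^{n-1}$ are distinct and nonzero. Then $W_{1}=\sum_{j\leq r}X_{j}$, and we put $V:=\sum_{j\leq r}b_{j}X_{j}$.

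\begin{lemma}\label{tight}
There are $C_{0},\varrho>0$ such that
\[
\E h(W_{1})\leq C_{0}\,\E\left[h(W_{1})\mathbf{1}_{\{|V|\leq\varrho\}}\right]
\]
for every nonnegative function $h(y)=\int e^{\ii sy}d\nu(s)$, where $\nu$ is a finite complex measure on $(-\delta,\delta)$. If $W_{1}$ has all moments, the inequality also holds for nonnegative polynomials.
\end{lemma}

\begin{proof}
Write $t=(s,t')$ and $J':=J\setminus\{1\}$. On the cube, $\Delta_{J'}R(s,t')$ does not depend on $s$, and by minimality it is nonzero at some $t'=\tau$. Take $\rho(t')=\prod_{i\geq2}\rho_{i}(t_{i})$, where the $\rho_{i}$ are continuous with compact support in $(-\delta,\delta)$ and $\int\rho_{i}=0$ for $i\in J'$. Then
\[
\int\rho(t')R(s,t')\,dt'=\int\rho(t')\Delta_{J'}R(s,t')\,dt'
\]
is constant in $s$. The constant is nonzero when $\rho_{i}$ approximates $\delta_{\tau_{i}}-\delta_{0}$ for $i\in J'$ and $\delta_{\tau_{i}}$ for $i\notin J$, and we scale $\rho$ to make it $1$. Define
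\[
g(y):=\int\frac{\rho(t')\prod_{j>r}\phi_{j}(\ii\langle a_{j},(0,t')\rangle)}{\prod_{i\geq2}M_{i}(\ii t_{i})}\,e^{\ii\langle t',y\rangle}\,dt'.
\]
By Fubini's theorem, $\E[e^{\ii sW_{1}}g(V)]=\E e^{\ii sW_{1}}$ for $|s|<\delta$. Integrating against $\nu$, or differentiating at $s=0$, we get $\E[h(W_{1})g(V)]=\E h(W_{1})$. The function $g$ is bounded and tends to zero at infinity by the Riemann--Lebesgue lemma. Hence $2|g(y)|\leq1+C_{0}\mathbf{1}_{\{|y|\leq\varrho\}}$ for suitable constants, and the inequality follows.
\end{proof}

A single large source cannot keep $V$ bounded, and the next proof exploits this twice. Its first half adapts a classical way of deriving moments from a quadratic tail inequality, see \cite{Lancaster1960,Bryc1995}.

\begin{lemma}\label{analytic}
The functions $\phi_{1},\ldots,\phi_{r}$ are finite in a neighborhood of $0$.
\end{lemma}

\begin{proof}
Let $A:=\sum_{j\leq r}|X_{j}|$. The largest $|X_{j}|$ is at least $A/r$, and $|b_{j}||X_{j}|\leq|V|+\sum_{l\neq j}|b_{l}||X_{l}|$. Hence there are $\theta\in(0,1)$ and $A_{0}>0$ such that
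\begin{equation}\label{twojumps}
|V|\leq\varrho\text{ and }A\geq A_{0}\quad\Longrightarrow\quad |X_{j}|\geq\theta A\text{ for at least two indices }j\leq r.
\end{equation}

We first prove that all moments are finite. Let $\eta$ be independent of the sources, with a Schwartz density whose Fourier transform is supported in $(-\delta,\delta)$. Lemma \ref{tight} applies to $h(y)=1-\Pr(|y+\eta|\leq x)$. Put $q(x):=\max_{j\leq r}\Pr(|X_{j}|>x)$. For large $x$, independence and Equation \ref{twojumps} give
\[
\tfrac12q(2x)\leq\Pr(|W_{1}+\eta|>x)\leq C_{0}\left[r^{2}q(\theta x/2)^{2}+\Pr(|\eta|>x/2)\right].
\]
Let $L:=4/\theta$ and fix $p>0$. Since $q(x)\to0$, we have $q(Lx)\leq\frac12L^{-p}q(x)+x^{-p}$ for large $x$. Iterating, $x^{p}q(x)$ is bounded, as required.

Translating a source does not change $R$, so we may now suppose that $\E X_{j}=0$ for $j\leq r$, with new constants in Lemma \ref{tight} and Equation \ref{twojumps}. Put $\omega_{k}:=(k+1)^{-2}$ and
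\[
u_{k}:=\max_{j\leq r}\left(\frac{\E|X_{j}|^{k}}{k!\,\omega_{k}}\right)^{1/k},\qquad k=2,4,6,\ldots
\]
It is enough to prove that this sequence is bounded. If it is not, there are arbitrarily large even $d$ with $u:=u_{d}\geq\max(1,u_{2},\ldots,u_{d-2})$. Using the Cauchy--Schwarz inequality for odd $k$, we have $\E|X_{j}|^{k}\leq2\,k!\,\omega_{k}u^{k}$ for $0\leq k\leq d$. By Jensen's inequality, Lemma \ref{tight} and Equation \ref{twojumps},
\begin{equation}\label{record}
d!\,\omega_{d}u^{d}=\max_{j\leq r}\E X_{j}^{d}\leq\E W_{1}^{d}\leq C_{0}A_{0}^{d}+C_{0}\theta^{-2}\sum_{j<l\leq r}\E\left[A^{d-2}|X_{j}X_{l}|\right].
\end{equation}
The multinomial theorem gives
\[
\E\left[A^{d-2}|X_{j}X_{l}|\right]\leq2^{r}(d-2)!\,u^{d}\sum_{k_{1}+\cdots+k_{r}=d}k_{j}k_{l}\,\omega_{k_{1}}\cdots\omega_{k_{r}}.
\]
In each term some $k_{i}$ is at least $d/r$, so that $\omega_{k_{i}}\leq r^{2}\omega_{d}$. One of $j,l$ differs from $i$, say $j$. We bound $k_{l}$ by $d$ and sum freely over the exponents other than $k_{i}$. As $\sum_{k}\omega_{k}<2$ and $\sum_{k\leq d}k\omega_{k}\leq\log(d+1)$, the last sum is $O(\omega_{d}\,d\log d)$. Therefore the right side of Equation \ref{record} is $o(d!\,\omega_{d}u^{d})$, a contradiction.
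\end{proof}

By Lemma \ref{analytic}, applied to each element of $J$, the function
\begin{equation}\label{Gdef}
G(t):=\frac{M^{*}(t)}{\prod_{i\in J}M_{i}(t_{i})},\qquad M^{*}(t):=\prod_{j\text{ active}}\phi_{j}(\langle a_{j},t\rangle),
\end{equation}
is meromorphic on the open convex set where all the arguments lie in their strips of convergence. The quotient $R(t)/G(\ii t)$ has no zeros near the origin and does not depend on the coordinates in $J$. On a polydisc centered at $0$, a holomorphic function is annihilated by $\Delta_{B}$ if and only if it is annihilated by $\partial_{B}$. Hence
\begin{equation}\label{minimal}
\partial_{J}G=0,\qquad \partial_{B}G\not\equiv0\quad\text{for every }B\subsetneq J.
\end{equation}
Both properties persist under meromorphic continuation.

\begin{theorem}\label{entire}
For every active source, $\phi_{j}$ is entire.
\end{theorem}

\begin{proof}
Suppose that one of $I_{1},\ldots,I_{r}$ is not $\R$. Replacing all the sources by their negatives if necessary, we have $\sigma:=\min_{j\leq r}\sup I_{j}\in(0,\infty)$. Call $j\leq r$ critical if $\sup I_{j}=\sigma$. We work in a small ball $\mathcal{B}\subset\CC^{n}$ centered at $\sigma e_{1}$. On it, the factors of $M^{*}$ and $M_{1}$ with noncritical index, and the $M_{i}$ with $i\in J\setminus\{1\}$, are holomorphic and have no zeros.

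We claim that every critical $\phi_{j}$ extends meromorphically to a neighborhood of $\sigma$. Let $\mathcal{C}$ be the set of critical indices for which this fails. Shrink $\mathcal{B}$ so that the other critical factors of $M^{*}$ are meromorphic on it, with poles only where $\langle a_{l},t\rangle=\sigma$. Suppose that $\mathcal{C}\neq\emptyset$ and choose $j\in\mathcal{C}$ with $|b_{j}|$ maximal. Write $G=\phi_{j}(\langle a_{j},t\rangle)\tilde{G}$, so that $\tilde{G}$ is meromorphic on the convex set
\[
\Omega:=\{t\in\mathcal{B}:\ \re t_{1}<\sigma,\ \re\langle a_{l},t\rangle<\sigma\text{ for }l\in\mathcal{C}\setminus\{j\}\}.
\]
For small $\epsilon>0$, the point $x=(\sigma-\epsilon|b_{j}|^{2},\epsilon b_{j})$ satisfies $\langle a_{j},x\rangle=\sigma$. It lies in $\Omega$ because $\langle b_{l},b_{j}\rangle<|b_{j}|^{2}$ for $l\in\mathcal{C}\setminus\{j\}$. After a small real perturbation within the hyperplane $\langle a_{j},t\rangle=\sigma$, the point $x$ lies on no other hyperplane $\langle a_{l},t\rangle=\sigma$. Since $M_{1}(x_{1})>0$, the function $\tilde{G}$ is then holomorphic on a ball centered at $x$.

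Let $S:=S_{j}\cap J$, which contains $1$, and $H:=\partial_{J\setminus S}\tilde{G}$. On the half of this ball where $\re\langle a_{j},t\rangle<\sigma$, put
\[
v:=\partial_{J\setminus S}G=\phi_{j}(\langle a_{j},t\rangle)H.
\]
By Equation \ref{minimal}, $H\not\equiv0$ and $\partial_{S}v=0$. Fix a small real vector $h$ with $a_{ij}h_{i}>0$ for $i\in S$. Integrating $\partial_{S}v=0$, we get, for $t$ in the half ball and close to $x$,
\[
v(t)=-\sum_{\emptyset\neq B\subseteq S}(-1)^{|B|}v(t-h_{B}).
\]
The right side is holomorphic in a full neighborhood of $x$, so $v$ extends there. On a nearby line parallel to $e_{1}$ on which $H\not\equiv0$, the quotient $v/H$ extends $\phi_{j}$ meromorphically to a neighborhood of $\sigma$. This contradiction proves the claim.

By Landau's theorem, every critical $\phi_{j}$ has a pole at $\sigma$, and hence so does $M_{1}$. Now $G$ is meromorphic on $\mathcal{B}$. Take $(\sigma,t')\in\mathcal{B}$ with $\langle b_{j},t'\rangle\neq0$ for all critical $j$. Near this point $M^{*}$ is holomorphic, so $G$ is holomorphic and vanishes when $t_{1}=\sigma$. The same holds for $\partial_{J\setminus\{1\}}G$, which does not depend on $t_{1}$. Thus $\partial_{J\setminus\{1\}}G\equiv0$, contradicting Equation \ref{minimal}.
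\end{proof}

\section{Linear forms with zero Lancaster interaction}\label{zeros}

In the next three lemmas we keep the hypothesis $\Lambda[P]=0$ and the notation $J$, $M^{*}$, $G$, but not the normalization of the sources. By Theorem \ref{entire}, $G$ is meromorphic on $\CC^{n}$, and $\Delta_{J}G=0$ reads
\begin{equation}\label{entireeq}
\sum_{B\subseteq J}(-1)^{|B|}M^{*}(t_{[n]\setminus B})\prod_{i\in B}M_{i}(t_{i})=0,\qquad t\in\CC^{n}.
\end{equation}
If $J=\{i\}$, this equation shows that $Y_{i}$ is independent of the vector of the other coordinates. It remains to study the case $|J|\geq2$.

\begin{lemma}\label{haszero}
If $|J|\geq2$, then $M_{i}$ has a zero for every $i\in J$.
\end{lemma}

\begin{proof}
Suppose that $1\in J$ and that $M_{1}$ has no zeros. Then no source entering the first coordinate has zeros, so $G(z,t')=G(0,t')e^{\psi(z,t')}$, where $\psi$ is entire and $\psi(0,t')=0$. By Equation \ref{minimal}, $\partial_{\{1\}}G\not\equiv0$, so $\psi(\cdot,t')\not\equiv0$ for all $t'$ in a dense open set.

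For $t',s'\in\CC^{n-1}$ and $B\subseteq J\setminus\{1\}$, let $t^{B}$ be obtained from $t'$ by replacing its coordinates in $B$ with those of $s'$. Again by Equation \ref{minimal}, the sum
\[
\sum_{B\subseteq J\setminus\{1\}}(-1)^{|B|}G(0,t^{B})e^{\psi(z,t^{B})}
\]
does not depend on $z$ and is not identically zero in $(t',s')$. For generic $(t',s')$, it expresses a nonzero constant as a linear combination of exponentials of nonzero entire functions of $z$ vanishing at $0$. This contradicts Borel's theorem.
\end{proof}

\begin{lemma}\label{onlycommon}
Let $n\geq3$ and $|J|\geq2$, and suppose that $n=3$ or that \textup{(Z)} holds. Then $J=[n]$, some source has zeros, and every source that has zeros is common.
\end{lemma}

\begin{proof}
We first show that (Z) is automatic when $n=3$. In this case all the sources are active, so $M^{*}=M$, and Equation \ref{entireeq} holds both for $J$ and for $\{1,2,3\}$ in place of $J$. Suppose that $\phi_{j}(\zeta)=0$ for a partial source. Label the coordinates so that $S_{j}=\{1,2\}$, and let $x:=\zeta/a_{1j}$. Then $M_{1}(x)=0$ and $M(x,0,z)=0$ for all $z$, so the equation for $\{1,2,3\}$ becomes
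\[
M(x,y,z)=M(x,y,0)M_{3}(z).
\]
The left side is not identically zero in $(y,z)$, since every source enters two coordinates. By the form of the right side, it vanishes on no line that is not parallel to an axis. Hence no source with zeros enters both coordinates $2$ and $3$. By symmetry, none enters both $1$ and $3$. Thus $M_{3}$ has no zeros, and $J=\{1,2\}$ by Lemma \ref{haszero}. The equation for $J$ then gives $M(x,y,0)=M_{1}(x)M_{2}(y)=0$ for all $y$, a contradiction.

So in both cases every source with zeros is common. By Lemma \ref{haszero} there is one, say $\phi_{1}(\zeta)=0$. Suppose that $k\notin J$ and choose $l\in J$. Take $x\in\CC^{n}$ with $x_{l}=0$ and $M_{i}(x_{i})=0$ for $i\in J\setminus\{l\}$, and adjust $x_{k}$ so that $\langle a_{1},x\rangle=\zeta$. By Equation \ref{entireeq}, $M^{*}(x+ze_{l})=M^{*}(x)M_{l}(z)=0$ for all $z$. This is impossible, as every source with zeros enters the coordinate $l$.
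\end{proof}

The following lemma identifies the zeros.

\begin{lemma}\label{cosine}
Under the hypotheses of Lemma \ref{onlycommon}, $n$ is odd and exactly one source has zeros. Its zeros are simple and coincide with those of $\cosh(cz)$ for some $c>0$.
\end{lemma}

\begin{proof}
Let $\phi_{1}(\zeta)=0$, and rescale the coordinates so that $a_{1}=(1,\ldots,1)$. The zero set $D_{i}$ of $M_{i}$ is discrete, contains $\zeta$, is invariant under conjugation and has no real points. Equation \ref{entireeq} gives
\begin{equation}\label{slice}
M(t)=\sum_{i=1}^{n}M_{i}(t_{i})U_{i}(t),\qquad U_{i}\text{ entire and independent of }t_{i}.
\end{equation}
In particular, if we fix $t_{i}\in D_{i}$ for all $i\neq l$, then
\begin{equation}\label{line}
M(t)=\lambda M_{l}(t_{l})\quad\text{for all }t_{l}\in\CC,\text{ with a constant }\lambda\neq0.
\end{equation}
Here $\lambda\neq0$ because every source with zeros enters the coordinate $l$.

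\emph{Step 1: the zeros form a coset.} Since $M$ vanishes when $\sum_{i}t_{i}=\zeta$, Equation \ref{line} gives $\zeta-\sum_{i\neq l}D_{i}\subseteq D_{l}$ for every $l$. Let $i,k,l$ be distinct, $x_{l}\in D_{l}$ and $x_{i},x_{i}'\in D_{i}$. Using the inclusion twice,
\[
x_{k}:=\zeta-x_{l}-x_{i}-(n-3)\zeta\in D_{k},\qquad x_{l}+x_{i}-x_{i}'=\zeta-x_{k}-x_{i}'-(n-3)\zeta\in D_{l}.
\]
Taking $x_{l}=x_{i}'=\zeta$, we see that all the $D_{i}$ are the same set $D$. Then $D+D-D\subseteq D$, so $D=\zeta+\Gamma$ for a discrete subgroup $\Gamma$ of $\CC$. The inclusion also gives $(n-1)\zeta\in\Gamma$. Since $0\neq\zeta-\bar{\zeta}\in\Gamma$, the rank $\kappa$ of $\Gamma$ is $1$ or $2$.

The same argument, applied to any source $X_{j}$ with zeros, shows that $a_{ij}D$ does not depend on $i$. Hence neither does $a_{ij}\Gamma$, and comparing shortest nonzero elements, neither does $|a_{ij}|$. Thus the zero set of $M$ is a union of hyperplanes $\langle v,t\rangle=\text{const}$, with $v\in\{-1,1\}^{n}$ and $v_{1}=1$. We call $v$ the direction of the hyperplane. By Equation \ref{line}, each of these hyperplanes meets $D^{n}$, and together they cover $D^{n}$.

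\emph{Step 2: each point of $D^{n}$ lies on exactly one hyperplane.} Suppose that $d\geq1$ hyperplanes pass through $x\in D^{n}$, counted with multiplicity. The lowest homogeneous part of $M(x+s)$ is a nonzero multiple of a product of $d$ linear forms with coefficients $\pm1$. By Equation \ref{line}, each $M_{i}$ has a zero of order $d$ at $x_{i}$. By Equation \ref{slice}, the product therefore equals $\sum_{i}\beta_{i}s_{i}^{d}$, and every $\beta_{i}$ is nonzero. If $d\geq2$, two of the linear forms have a common zero $s\neq0$, because $n\geq3$. The gradient of the product vanishes there, whereas that of $\sum_{i}\beta_{i}s_{i}^{d}$ does not. Hence $d=1$, and the zeros of every $M_{i}$ are simple.

\emph{Step 3: there are at most $2^{\kappa-1}$ directions.} For $x\in D^{n}$ we have $\sum_{i}x_{i}\in n\zeta+\Gamma=D$. Define the class of $x$ as this sum modulo $2\Gamma$, so that there are $2^{\kappa}$ classes. Suppose that $x$ and $x'$ have the same class and lie on hyperplanes with different directions $v$ and $v'$, say $v_{l}'=-v_{l}$. Then $\langle v',x'-x\rangle=2\gamma$ with $\gamma\in\Gamma$, and the point $x+\gamma(e_{1}-v_{l}e_{l})\in D^{n}$ lies on both hyperplanes, contradicting Step 2. So the class determines the direction.

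On the other hand, $x$ and $\bar{x}$ lie on hyperplanes with the same direction. Their classes differ: otherwise $\xi:=\sum_{i}x_{i}$ would satisfy $(\xi-\bar{\xi})/2\in\Gamma$, and $D$ would contain the real number $\re\xi$. Every direction thus occupies at least two classes.

\emph{Step 4: $\kappa=1$.} There is at most one direction besides $(1,\ldots,1)$, and $n\geq3$. So there are two coordinates in which each direction has equal entries, and we label them $1$ and $2$. The zero set of $F(y,z):=M(y,z,\zeta,\ldots,\zeta)$ is then a union of lines $y+z=\text{const}$. By Equation \ref{line} at $z=\zeta$, it is $\{y+z\in2\zeta+\Gamma\}$. Equation \ref{slice} gives
\[
\frac{F(y,z)}{M_{1}(y)M_{2}(z)}=\alpha(y)+\beta(z),
\]
where $\alpha$ and $\beta$ are meromorphic with at most simple poles, all in $D$. If $y\notin D$, then $2\zeta-y\notin D$, and therefore $\alpha(y+\gamma)=-\beta(2\zeta-y)$ for every $\gamma\in\Gamma$. Thus $\alpha$ is $\Gamma$-periodic. It is not constant, as this would force $F\equiv0$. An elliptic function with at most one simple pole modulo its period lattice is constant, so $\kappa\neq2$.

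By Step 3 there is only one direction. As the $a_{j}$ are nonproportional, only $X_{1}$ has zeros, and they are the simple zeros of $M_{1}$. The cyclic group $\Gamma$ contains $\zeta-\bar{\zeta}$, so it lies on the imaginary axis, and so does $\zeta$ because $(n-1)\zeta\in\Gamma$. Hence $2\zeta\in\Gamma$, while $\zeta\notin\Gamma$ because $0\notin D$. It follows that $n-1$ is even and that $D$ is the zero set of some $\cosh(cz)$.
\end{proof}

\begin{theorem}\label{main}
Let $P$ be the distribution of a linear model $Y$ in $\R^{n}$, and suppose that $n\leq3$ or that \textup{(Z)} holds. Then $\Lambda[P]=0$ if and only if one of the following holds:
\begin{enumerate}
\item[$(i)$] Some $Y_{i}$ is independent of the vector of the other coordinates.
\item[$(ii)$] The number $n$ is odd and $Y$ is distributed as $(b_{i}\varepsilon+N_{i}')_{i=1}^{n}$, where all $b_{i}\neq0$, the variables $\varepsilon,N_{1}',\ldots,N_{n}'$ are independent, and $\varepsilon$ is uniform on $\{-1,1\}$.
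\end{enumerate}
In case $(i)$, all the common sources are Gaussian. If $\Lambda[P]=0$ and $(i)$ fails, then exactly one source is not Gaussian. It is common, and it is distributed as a nonzero multiple of $\varepsilon$ plus an independent Gaussian variable.
\end{theorem}

\begin{proof}
Case $(i)$ gives $\Lambda[P]=0$ by Equation \ref{fourier}, and the common sources are then Gaussian by the classical Darmois--Skitovich theorem. For a vector of the form in $(ii)$, with any $n$, Equation \ref{fourier} equals
\begin{equation}\label{cointransform}
\E[\varepsilon^{n}]\prod_{i=1}^{n}\ii\sin(b_{i}t_{i})\,\E e^{\ii t_{i}N_{i}'},
\end{equation}
which is identically zero exactly when $n$ is odd.

Conversely, suppose that $\Lambda[P]=0$ and that $(i)$ fails. Then $n\geq3$ and $|J|\geq2$, so Lemmas \ref{onlycommon} and \ref{cosine} apply. After rescaling the coordinates and $X_{1}$, and centering the sources, we have $a_{1}=(1,\ldots,1)$ and
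\[
\phi_{1}(z)=e^{k_{1}(z)}\cosh z,\qquad \phi_{j}(z)=e^{k_{j}(z)}\quad(j\geq2),
\]
where the $k_{j}$ are entire, real on $\R$, and $k_{j}(0)=k_{j}'(0)=0$. Put $\psi(t):=\sum_{j}k_{j}(\langle a_{j},t\rangle)$ and $\psi_{B}(t):=\psi(t_{B})+\sum_{i\notin B}\psi(t_{i}e_{i})$. Equation \ref{entireeq} becomes
\[
\sum_{B\subseteq[n]}(-1)^{|B|}\cosh\Big(\sum_{i\in B}t_{i}\Big)\Big(\prod_{i\notin B}\cosh t_{i}\Big)e^{\psi_{B}(t)}=0.
\]
Expand the hyperbolic cosines into exponentials. Since no $\psi_{B}$ has a linear part, Borel's theorem shows that the terms with $\psi_{B}=\psi$ already sum to zero. Dividing them by $e^{\psi}\prod_{i}\cosh t_{i}$, we get
\[
\sum_{B:\,\psi_{B}=\psi}(-1)^{|B|}\sum_{\substack{C\subseteq B\\|C|\text{ even}}}\ \prod_{i\in C}\tanh t_{i}=0.
\]
As $n-1$ is even, the monomial with $C=[n]\setminus\{l\}$ occurs for $B=[n]$, and only $B=[n]\setminus\{l\}$ can cancel it. Therefore $\psi=\psi_{[n]\setminus\{l\}}$ for every $l$, and
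\begin{equation}\label{mixed}
\partial_{\{i,l\}}\psi(t)=\sum_{j=1}^{m}a_{ij}a_{lj}k_{j}''(\langle a_{j},t\rangle)=0,\qquad i\neq l.
\end{equation}
Fix $j$ and distinct $i,l\in S_{j}$. For each $j'\neq j$, differentiate Equation \ref{mixed} along a vector orthogonal to $a_{j'}$ but not to $a_{j}$. This gives $k_{j}^{(m+1)}=0$, so $k_{j}$ is a polynomial.

We finish with the argument of Marcinkiewicz's theorem \cite[Chapter 7]{Lukacs1970}. From $|\phi_{j}(z)|\leq\phi_{j}(\re z)$ and $|\cosh z|\geq|\sinh\re z|$ we get $\re k_{j}(z)\leq k_{j}(\re z)+1$ when $|\re z|\geq1$. If $k_{j}\neq0$ has leading term $\lambda z^{d}$, where $d\geq2$, it follows that $\lambda\cos(d\vartheta)\leq\lambda\cos^{d}\vartheta$ for all real $\vartheta$. The choice $\vartheta=\pi/d$ gives $\lambda>0$, and then $\vartheta=2\pi/d$ gives $d=2$. Hence every $e^{k_{j}}$ is the moment generating function of a Gaussian variable. By Equation \ref{mixed}, $e^{\psi}$ is that of a Gaussian vector with independent coordinates. Adding this vector to $N$ proves $(ii)$ and the last assertion.
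\end{proof}

\begin{remark}
Condition \textup{(Z)} cannot be omitted for $n=5$. Let $\varepsilon,\varepsilon'$ be independent fair signs and $Y=(\varepsilon,\varepsilon,\varepsilon+\varepsilon',\varepsilon',\varepsilon')$. A centered function of a fair sign is a multiple of it. So in Equation \ref{fourier} the product of the first two factors is nonrandom, and so is that of the last two, which gives $\Lambda[P]=0$. Case $(i)$ clearly fails. Case $(ii)$ fails because $Y_{1}$ and $Y_{5}$ are independent, which Equation \ref{cointransform} for two coordinates excludes.
\end{remark}

The exception disappears for the generalized Lancaster lattices $\Lambda_{k}^{n}$ of \cite[Section 4]{Guella2026} with $k<n$. Their proper elements are the partitions with at least $n-k+1$ singleton blocks.

\begin{corollary}
Let $2\leq k<n$ and let $P$ be the distribution of a linear model satisfying \textup{(Z)}. Then $\Lambda_{k}^{n}[P]=0$ if and only if $P=P_{\pi}$ for a proper $\pi\in\Lambda_{k}^{n}$.
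\end{corollary}

\begin{proof}
Only the direct implication needs a proof. If $\Lambda_{k}^{n}[P]=0$, then $\Lambda[P_{B}]=0$ for all $|B|\geq k$, by relations $ii)$ and $iv)$ of \cite[Theorem 4.4]{Guella2026}. Let $B$ be the set of coordinates that are not independent of the vector of the others. Then $P=P_{B}\times\prod_{i\notin B}P_{i}$, and we must show that $|B|<k$. Otherwise $\Lambda[P_{B}]=0$, while case $(i)$ fails for $P_{B}$.

If $B=[n]$, then $P$ is as in $(ii)$, and Equation \ref{cointransform} gives $\Lambda[P_{[n-1]}]\neq0$, a contradiction. If $B\neq[n]$, the common sources are Gaussian, so no source has zeros. The same is then true for the linear model $(Y_{i})_{i\in B}$, which contradicts the last assertion of Theorem \ref{main}.
\end{proof}

\section{Spherically symmetric distributions}\label{radial}

In this section $P$ is a probability measure on $\R^{n}$ with characteristic function $\varphi(\|t\|^{2})$, where $\varphi$ is real and continuous on $[0,\infty)$. Consider the commutative complex algebra with basis $(\delta_{s})_{s\geq0}$ and product $\delta_{s}\delta_{s'}=\delta_{s+s'}$, and the linear functional $L(\delta_{s}):=\varphi(s)$. Let $\mathcal{A}$ be its quotient by the ideal of all $u$ with $L(uv)=0$ for every $v$. Then $L$ is defined on $\mathcal{A}$, the bilinear form $L(uv)$ is nondegenerate, and $\delta_{s}\mapsto\varphi(s+\cdot)$ identifies $\mathcal{A}$ with the span of the translates of $\varphi$. By the Fourier transform and multilinearity, $T[P]=0$ if and only if
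\begin{equation}\label{algebra}
T(u_{1},\ldots,u_{n}):=\sum_{\pi\in T}\mu(\pi,\one)\prod_{B\in\pi}L\Big(\prod_{i\in B}u_{i}\Big)=0,\qquad u_{1},\ldots,u_{n}\in\mathcal{A}.
\end{equation}
Finite dimensionality for more general equations of this type was studied by Shulman \cite{Shulman2010}. In our case there is a short argument.

\begin{lemma}\label{finite}
If $T[P]=0$ for some lower set $T$, then $\dim\mathcal{A}\leq n-1$ and $\varphi(s)=L(e^{sx})$ for some $x\in\mathcal{A}$. If $P$ is also infinitely divisible, then it is Gaussian.
\end{lemma}

\begin{proof}
We have $T(v,u,\ldots,u)=L(v\,p_{u}(u))$, where $p_{u}$ is a monic polynomial of degree $n-1$ that does not depend on $v$. So every $u$ generates a unital subalgebra of dimension at most $n-1$. The subalgebras generated by $\delta_{1/k!}$ increase with $k$, so the rational translates of $\varphi$ span a space of dimension at most $n-1$. This space is closed under pointwise limits and hence contains all the translates. Finally, $(\delta_{s})$ is a continuous semigroup in a finite dimensional algebra, so $\delta_{s}=e^{sx}$.

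It follows that the characteristic function $\varphi(t^{2})$ of a coordinate is entire, of order at most two. If it is infinitely divisible, it has no zeros, and Hadamard's theorem gives $\varphi(t^{2})=e^{-ct^{2}}$.
\end{proof}

In particular, for every lower set $T$ and every Bernstein function $g$ with $g(0)=0$, the distribution with characteristic function $e^{-g(\|t\|^{2})}$ has zero interaction only if $g$ is linear. This was proved in \cite[Theorem 7.3]{Guella2026} under a growth hypothesis on $g$.

Let $K_{k}(p)$ be the $k$th derivative of $\log(1-p+pe^{s})$ at $s=0$, that is, the $k$th cumulant of a Bernoulli variable. These polynomials satisfy $K_{1}=p$ and $K_{k+1}=p(1-p)K_{k}'$. By Rolle's theorem and induction, for $k\geq2$ the polynomial $K_{k}$ has degree $k$ and $k$ simple roots in $[0,1]$, including $0$ and $1$. Consequently $K_{k}$ and $K_{k+1}$ have no other common root.

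\begin{theorem}\label{maxwell}
Let $n\geq3$ and let $P$ be a spherically symmetric distribution on $\R^{n}$. Then $\Sigma[P]=0$ if and only if
\[
P=p\,N(0,aI)+(1-p)\,N(0,bI),\qquad a,b\geq0,
\]
with $K_{n}(p)=0$. Also, $\Lambda[P]=0$ if and only if $P$ is Gaussian, or $n$ is odd and $P$ is such a mixture with $p=1/2$.
\end{theorem}

\begin{proof}
The form in Equation \ref{algebra} is the joint cumulant with respect to $L$ in the Streitberg case, and the joint central moment in the Lancaster case. For a mixture as above, $L$ is the expectation on functions of one Bernoulli variable. These functions are affine, so the two forms are multiples of $K_{n}(p)$ and of $p(1-p)^{n}+(1-p)(-p)^{n}$, respectively. This proves sufficiency.

For necessity we use Lemma \ref{finite}. If $\dim\mathcal{A}=1$, then $P$ is Gaussian, so suppose that $\dim\mathcal{A}\geq2$. The commuting multiplication operators have a common eigenvector $u\neq0$, so $uv=\chi(v)u$ for a multiplicative functional $\chi$. By nondegeneracy $L(u)\neq0$, and we normalize $L(u)=1$. Put $\lambda:=\chi(u)$. The functional $\chi$ is not zero on $\ker L$, since otherwise $\chi=L$, which gives $u=1$ and $\dim\mathcal{A}=1$. The form $L(vv')$ has rank $\dim\mathcal{A}-1$ on $\ker L$. Below, $v,v'\in\ker L$, and $c$ denotes a constant that does not depend on them.

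In the Streitberg case, write $e^{\tau u}=1+h(\tau)u$, where $h(\tau)=(e^{\lambda\tau}-1)/\lambda$, or $h(\tau)=\tau$ if $\lambda=0$. With $w:=h/(1+h)$, the tilted functional $L(e^{\tau u}\,\cdot)/L(e^{\tau u})$ equals $(1-w)L+w\chi$. Differentiating the tilted mean of $v$ and the tilted covariance of $v,v'$ at $\tau=0$, we obtain
\[
\begin{aligned}
\Sigma(v,u,\ldots,u)&=w^{(n-1)}(0)\chi(v),\\
\Sigma(v,v',u,\ldots,u)&=-w^{(n-2)}(0)L(vv')+c\,\chi(v)\chi(v').
\end{aligned}
\]
Hence $w^{(n-1)}(0)=0$, and if $\dim\mathcal{A}\geq3$, comparing ranks also gives $w^{(n-2)}(0)=0$. The first equality excludes $\lambda=0$ and $\lambda=1$, for which $w=1-(1+\tau)^{-1}$ and $w=1-e^{-\tau}$. With $p:=1/\lambda$, we have $1+h=1-p+pe^{\lambda\tau}$ and $w^{(k)}(0)=\lambda^{k}K_{k+1}(p)/(1-p)$ for $k\geq1$. Thus $K_{n}(p)=0$, so $p\in(0,1)$ and $K_{n-1}(p)\neq0$, which forces $\dim\mathcal{A}=2$.

In the Lancaster case, $(1-u)^{k}=1+c_{k}u$, where $c_{k}=((1-\lambda)^{k}-1)/\lambda$, or $c_{k}=-k$ if $\lambda=0$. The same two substitutions give
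\[
c_{n-1}\chi(v)=0,\qquad L(vv')+c_{n-2}\chi(v)\chi(v')=0.
\]
Hence $\lambda\neq0$, $(1-\lambda)^{n-1}=1$ and $\dim\mathcal{A}=2$. Again we put $p:=1/\lambda$.

In both cases $pu$ and $1-pu$ are idempotents that span $\mathcal{A}$, so $\varphi(s)=pe^{-as/2}+(1-p)e^{-bs/2}$, with $p\neq0,1$ and distinct $a,b\in\CC$. Since $\varphi$ is real, either $a,b,p$ are real, or $b=\bar{a}$ and $1-p=\bar{p}$. In the second situation, a coordinate would have moment generating function $2\re(pe^{az^{2}/2})$ for real $z$, which changes sign. So $a,b,p$ are real, and $a,b\geq0$ because $\varphi$ is bounded. In the Lancaster case, a real $\lambda\neq0$ with $(1-\lambda)^{n-1}=1$ exists only for odd $n$, and it equals $2$.
\end{proof}

For example, $K_{4}(p)=p(1-p)(1-6p+6p^{2})$. So the non-Gaussian spherical distributions on $\R^{4}$ with zero Streitberg interaction are the mixtures with $a\neq b$ and weights $(3\pm\sqrt{3})/6$.

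\section{Additive noise models}\label{additive}

When each source is the noise of an observed variable in an acyclic system, a different argument applies to every lower set and to nonlinear mechanisms. Consider the additive noise model \cite{Peters2014}
\[
Y_{i}=h_{i}\big((Y_{l})_{l\in F_{i}}\big)+N_{i},\qquad F_{i}\subseteq\{1,\ldots,i-1\},\quad 1\leq i\leq n,
\]
with independent $N_{1},\ldots,N_{n}$. Let $\rho\in\Pi_{n}$ be the partition into connected components of the graph that joins each $i$ to the elements of $F_{i}$.

\begin{theorem}
Suppose that each $h_{i}$ is real analytic on $\R^{F_{i}}$ and depends on each of its arguments, and that each $N_{i}$ has a density and a characteristic function that is nonzero on a dense set. Then, for every lower set $T$, the distribution $P$ of $Y$ satisfies $T[P]=0$ if and only if $\rho\in T\setminus\{\one\}$.
\end{theorem}

\begin{proof}
Since $P=P_{\rho}$, the condition is sufficient. If it fails, $\one$ is the only element of $T$ that is $\geq\rho$, and its coefficient is $1$. So it is enough to prove that $\sum_{\pi\in\Pi_{n}}c_{\pi}P_{\pi}=0$ implies $\sum_{\pi\geq\rho}c_{\pi}=0$. We use induction on $n$, the case $n=1$ being immediate.

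Let $Q$ be the distribution of $(Y_{1},\ldots,Y_{n-1},Y_{n}-N_{n})$. The Fourier transform of $P_{\pi}$ is that of $Q_{\pi}$ multiplied by $\E e^{\ii t_{n}N_{n}}$, so $\sum_{\pi}c_{\pi}Q_{\pi}=0$ by continuity. Let $\mathcal{G}:=\{y:y_{n}=h_{n}((y_{l})_{l\in F_{n}})\}$. If $F_{n}\cup\{n\}$ lies in one block of $\pi$, then $Q_{\pi}(\mathcal{G})=1$.

Otherwise $Q_{\pi}(\mathcal{G})=0$. Indeed, take independent copies $Y^{B}$ of $(Y_{1},\ldots,Y_{n-1})$, one for each block $B$ of $\pi$, and let $B(l)$ be the block containing $l$. Then $Q_{\pi}(\mathcal{G})$ is the probability that
\[
h_{n}\big((Y_{l}^{B(n)})_{l\in F_{n}}\big)-h_{n}\big((Y_{l}^{B(l)})_{l\in F_{n}}\big)=0.
\]
The left side is an analytic function of the copies. It is not identically zero, because it depends on $Y_{l}^{B(l)}$ for any $l\in F_{n}$ with $B(l)\neq B(n)$. As the copies have a joint density, the probability is zero.

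Restricting $\sum_{\pi}c_{\pi}Q_{\pi}=0$ to $\mathcal{G}$ and projecting on the first $n-1$ coordinates gives $\sum c_{\pi}(P_{[n-1]})_{\pi'}=0$. Here $\pi'$ is the restriction of $\pi$ to $[n-1]$, and the sum runs over the partitions with $F_{n}\cup\{n\}$ in one block. Such a partition satisfies $\pi\geq\rho$ exactly when $\pi'$ lies above the partition into components of the graph on $[n-1]$. The induction hypothesis concludes the proof.
\end{proof}

\end{document}
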